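# ALMOST SURE APPROXIMATION OF THE ROBBINS–MONRO PROCESS BY A DIFFUSION, WITHOUT STABILITY ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

Consider a Robbins–Monro process in $\mathbb R^d$ whose observations have exponential moments, a smooth bounded mean, and a smooth, bounded, uniformly nondegenerate covariance. Let the coefficients $a_n$ be such that $1/a_n$ has bounded increments. We prove that if $\sum a_n^2<\infty$, then almost every path stays forever within $O(a_n\log(1/a_n))$ of a path of the continuous-time procedure, after an absolutely continuous change of the law of the latter. The regression function need not have a root, and its flow may be chaotic. Examples show that the error cannot be reduced and that, for nonincreasing coefficients, square summability cannot be weakened.

## 1. Introduction

Let $H_x$, $x\in\mathbb R^d$, be a measurable family of probability laws on $\mathbb R^d$ with means $M(x)$ and covariance matrices $\Sigma(x)$. Let $a$ be a positive function on $[1,\infty)$ and put $a_n=a(n)$. The process of Robbins and Monro (1951) is
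$$X_{n+1}=X_n-a_nY_n, \tag{1.1}$$
where $Y_n$ has law $H_{X_n}$ given the past. Its continuous-time counterpart (see Nevel'son and Has'minskii (1976)) is the diffusion
$$dZ(s)=a(s)\big[-M(Z(s))\,ds+\sigma(Z(s))\,dW(s)\big],\qquad \sigma=\Sigma^{1/2}, \tag{1.2}$$
where $W$ is a Brownian motion. We compare the two under the following conditions, in which $K\ge1$ is a constant.

CONDITION 1. $M$, $\Sigma$ and their first derivatives are bounded by $K$, and these derivatives are Lipschitz with constant $K$.

CONDITION 2. The eigenvalues of $\Sigma(x)$ are at least $1/K$ for all $x$.

CONDITION 3. $\int e^{|y|/K}H_x(dy)\le K$ for all $x$.

CONDITION 4. $|1/a(s)-1/a(t)|\le K|s-t|$ for all $s,t$.

Condition 4 allows $a(s)=cs^{-p}$ with $0\le p\le1$ and any $c>0$. The laws $H_x$ may be discrete, and only their first two moments need depend continuously on $x$. Corollary 2 uses only local versions of Conditions 1–3.

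Kersting (1977) determined the structure of (1.1) for $d=1$ and $a_n=c/n$, when $M$ has a unique attracting root $\theta$. If $2cM'(\theta)>1$, then $X_n-\theta$ is a weighted sum of independent variables, up to an error of smaller order than its fluctuations. The process therefore inherits its limit theorems from a simpler one. His theorem needs only second moments, but it requires a Hölder condition on the quantile functions of $H_x$. For later approximations about a stable point see Ruppert (1982), Zhang (2016), Feng et al. (2020), Konakov, Mammen and Huang (2023), Keslin and Wu (2026) and, for population processes, Prodhomme (2023).

Without stability, diffusion approximations are known over stretches on which $\sum a_n$ is bounded; see Kurtz (1978), Li, Tai and E (2019), and Fontaine, De Bortoli and Durmus (2021). Gronwall's lemma gives constants that grow exponentially with $\sum a_n$. For a constant coefficient $a$, it therefore reaches about $a^{-1}\log(1/a)$ steps. On the infinite time axis, Benaïm (1996) and Benaïm and Hirsch (1996) showed that limit sets are chain recurrent for $\dot x=-M(x)$. They also obtained a single approximating solution of this equation, when $a_n$ decreases fast enough relative to the expansion rate of the flow.

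We prove a structure theorem on the infinite time axis with no hypothesis on the dynamics of this flow. What it needs instead is the classical condition $\sum a_n^2<\infty$.

## 2. Results

Write $[s]$ for the integer part of $s$, and put
$$r(s)=a(s)\log(2+1/a(s)),\qquad V_T=\sum_{n\le T}a_n^2 .$$
In Theorems 1 and 2 both processes start at time $1$ from the same arbitrary point, and $C$ depends only on $d$ and $K$. Later starting times are included by shifting $a$.

THEOREM 1. *Let Conditions 1–4 hold and let $1<T\le\infty$. Then $X$ and $Z$ can be defined on one probability space so that*
$$P\big(|X_{[s]}-Z(s)|>Cr(s)\ \text{for some } s<T\big)\le CV_T^{1/2}.$$

For a constant coefficient $a$, the paths thus stay within $Ca\log(1/a)$ of each other for $o(a^{-2})$ steps, with probability tending to one as $a\to0$.

THEOREM 2. *Let Conditions 1–4 hold and let $\sum a_n^2<\infty$. Then there is a probability space carrying $X$ and a continuous process $\tilde Z$ such that*

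(i) *the law of $\tilde Z$ on $C([1,\infty),\mathbb R^d)$ is absolutely continuous with respect to that of $Z$;*

(ii) *almost surely, $\limsup_{s\to\infty}|X_{[s]}-\tilde Z(s)|/r(s)\le C$.*

By (i), $\tilde Z$ has every almost sure property of $Z$. The change of law cannot be avoided. For instance, if $M=0$ and $H_x$ is a fixed law on $\mathbb R$ with nonzero third moment, then $\lim Z(s)$ is normal and $\lim X_n$ is not. For $a_n=c/n$ the error in (ii) is $O(n^{-1}\log n)$, whatever the value of $c$.

The next theorem shows that the error and the summability condition are sharp. All families in it satisfy Conditions 1–3.

THEOREM 3. (i) *Let $H_x$ be uniform on $\{-1,1\}$, let Condition 4 hold, and let $a(s)\to0$. Then every $\tilde Z$ with property* (i) *of Theorem 2 satisfies $\limsup|X_n-\tilde Z(n)|/r(n)>0$ almost surely.*

(ii) *There are a family on $\mathbb R^2$, a starting point and constants $\bar a,C>0$ with the following properties for every nonincreasing $a\le\bar a$. In every coupling, and for every integer $T$,*
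$$P\big(|X_{[s]}-Z(s)|\le\tfrac14\ \text{for all } s\le T\big)\le C/V_T .$$
*If $\sum a_n^2=\infty$, then $P(X_{[s]}-\tilde Z(s)\to0)=0$ for every $\tilde Z$ with property* (i) *of Theorem 2.*

(iii) *Let $a(s)=s^{-p}$ with $0<p\le\frac12$. There are two families on $\mathbb R^2$, with the same $M$ and $\Sigma$, whose Robbins–Monro processes satisfy $P(X_n-X_n'=O(r(n)))=0$ for all starting times, starting points and couplings.*

We give two corollaries of Theorem 1. Call a Borel set $\mathcal A$ of sequences *asymptotic* if $(x_n)\in\mathcal A$ and $x_n'-x_n=O(r(n))$ imply $(x_n')\in\mathcal A$. When $a_n\to0$, examples are convergence to a given set, convergence of the empirical distributions to a given law, and laws of the iterated logarithm with a norming of larger order than $r(n)$. We write $Z\in\mathcal A$ for $(Z(n))\in\mathcal A$.

COROLLARY 1. *Let Conditions 1–4 hold, let $\sum a_n^2<\infty$, and start the processes at time $n$ from a common point. Then*
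$$\sup_{\mathcal A\text{ asymptotic}}|P(X\in\mathcal A)-P(Z\in\mathcal A)|\le C\Big(\sum_{k\ge n}a_k^2\Big)^{1/2}.$$
*Two such Robbins–Monro processes with the same $M$ and $\Sigma$ can be coupled so that $X_k-X_k'=O(r(k))$, outside an event whose probability is at most twice this bound.*

The first statement is immediate. For the second, couple both processes to the same $Z$. By Theorem 3(iii), no such coupling exists in general for $a(s)=s^{-p}$ with $0<p\le\frac12$. The threshold $p=\frac12$ thus belongs to the Robbins–Monro process itself and does not come from the choice of (1.2).

COROLLARY 2. *Let Condition 4 hold and let $\sum a_n^2<\infty$. Suppose that Conditions 1–3 hold on each compact subset of an open set $D$, with a constant depending on the subset. Call $\mathcal A$ possible for a process if, from some starting time and point, it has positive probability of staying in a compact subset of $D$ and belonging to $\mathcal A$. Then an asymptotic set is possible for $X$ if and only if it is possible for $Z$.*

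PROOF. Let $\mathcal A$ be possible for $X$, within the compact set $Q\subset D$. By Lévy's zero-one law and the Markov property, there are arbitrarily late starting times, and points of $Q$, from which $X$ stays in $Q$ and belongs to $\mathcal A$ with probability at least $\frac12$.

Take a smooth $\chi:\mathbb R^d\to[0,1]$, compactly supported in $D$ and equal to $1$ on a compact neighbourhood $Q'$ of $Q$. For $x\notin Q'$, replace $H_x$ by the normal law with mean $\chi M$ and covariance $\chi\Sigma+(1-\chi)\mathrm{Id}$. Theorem 1 applies to the new family. For a late start, its diffusion therefore has positive probability of staying in $Q'$ and belonging to $\mathcal A$. Inside $Q'$ it is the original diffusion. The converse is proved in the same way. ∎

EXAMPLE. Let $d=1$ and $a(s)=s^{-p}$. Near $0$, let $M(x)=-|x|^k$ with $k\ge2$, let $\Sigma=1$, and let Condition 3 hold. Karatapanis (2018, Theorem 1.1) proved that $P(Z(s)\to0)=0$ for $\frac12<p\le\frac12+\frac1{2k}$. The starting time does not matter here, since for bounded $M$ the transition laws are equivalent to Lebesgue measure. His result for the discrete process (Theorem 1.3) excludes the critical value $p=\frac12+\frac1{2k}$. Corollary 2 gives $P(X_n\to0)=0$ at this value too.

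## 3. Proof of Theorems 1 and 2

Over $1/\gamma$ steps of size $\gamma$, the noise moves the process by about $\gamma^{1/2}$. An error of order $\gamma$ can therefore be removed by a drift that costs relative entropy of order $\gamma$, that is, $\gamma^2$ per step. We need a coupling in which the error passed from one block of steps to the next has this order, with no logarithm.

The coupling is a replacement argument of Lindeberg's type. It uses the drift of Föllmer (1985), which Eldan, Mikulincer and Zhai (2020) applied to the central limit theorem. Dyadic constructions with logarithmic error go back to Komlós, Major and Tusnády (1975); see Zaitsev (1998) for vectors. Removing errors by a Girsanov drift is the idea of asymptotic coupling in Hairer (2002), Mattingly (2002), and Kulik and Scheutzow (2020).

There are six steps. The positive constants $c,C$ depend only on $d$ and $K$.

**STEP 1.** Put $F=-M$ and $\xi_n=-\sigma(X_n)^{-1}(Y_n-M(X_n))$. Given the past, $\xi_n$ has mean zero and identity covariance, and $Ee^{c|\xi_n|}\le C$. The functions $\sigma$, $\sigma^{-1}$, $D\sigma$ are bounded, and $D\sigma$ is Lipschitz. For a sequence $G$ in $\mathbb R^d$ and a given start, let $y(G)$ solve
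$$y_{k+1}=y_k+a_k\big(F(y_k)+\sigma(y_k)G_k\big). \tag{3.1}$$
Thus $X=y(\xi)$. A *normal sequence* means a sequence of independent standard normal vectors.

Until Step 6 we start at an integer time $n_0$ and assume $a\le a_*$ on $[n_0,\infty)$, where $a_*=a_*(d,K)$ is small. With $\varepsilon=1/(20K)$ define
$$\gamma_j=a(n_j),\qquad n_{j+1}=n_j+\lceil\varepsilon/\gamma_j\rceil,\qquad B_j=\{n_j,\dots,n_{j+1}-1\}.$$
Condition 4 gives
$$\gamma_j/2\le a\le2\gamma_j\ \text{ on }[n_j,n_{j+2}],\qquad \varepsilon\le\gamma_j|B_j|\le2\varepsilon,\qquad |B_{j+1}|\ge|B_j|/3. \tag{3.2}$$

LEMMA 3.1. *Fix $j$ and $x$, put $\gamma=\gamma_j$, and start* (3.1) *from $x$ at time $n_j$. There are random sequences $G,\hat G$ indexed by $B_j\cup B_{j+1}$, with joint law measurable in $x$, such that*

(i) *on $B_j$, $G$ is the sequence $\xi$ of the Robbins–Monro process, and on $B_{j+1}$ it is a normal sequence independent of this first part;*

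(ii) *$\hat G$ is a normal sequence;*

(iii) $P\big(\max_k|y_k(G)-y_k(\hat G)|>C\gamma\log(1/\gamma)\big)\le C\gamma^2$;

(iv) $E|y_{n_{j+2}}(G)-y_{n_{j+2}}(\hat G)|^2\le C\gamma^2$.

Steps 2–4 prove this lemma. We renumber so that $B_j=\{0,\dots,N'-1\}$ and $B_{j+1}=\{N',\dots,N-1\}$. Put $w_k=a_k/\gamma\in[\frac12,2]$ and $s_k=\sum_{m<k}w_m$. Define $I$ by $2^I\le N-N'<2^{I+1}$. Then $N<2^{I+3}$ and $c\le N\gamma\le C$.

**STEP 2.** We replace the $\xi_l$ by normal vectors one at a time.

LEMMA 3.2. *Let $\xi$ have mean zero and identity covariance, with $Ee^{c|\xi|}\le C$. Let $B$ be an independent Brownian bridge on $[0,1]$, and put*
$$\eta(t)=t\xi+B(t),\qquad u(t)=\frac{E(\xi\mid\eta(t))-\eta(t)}{1-t}.$$
*Then $\beta(t)=\eta(t)-\int_0^tu$ is a Brownian motion on $[0,1]$. There is $c_0\in(0,\frac12)$ such that, for $t\le c_0$,*
$$|u(t)|\le C(t+|\eta(t)|^2)\ \text{ if }|\eta(t)|\le c_0,\qquad\text{and}\qquad\|u(t)\|_4\le Ct. \tag{3.3}$$

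PROOF. Given $\xi$, the process $\eta$ is a Brownian motion with drift $(\xi-\eta(t))/(1-t)$. The expected norm of this drift is $O((1-t)^{-1/2})$. Given $\eta(t)$, the earlier path is independent of $\xi$. Thus $u$ is the conditional expectation of the drift given the past of $\eta$. Hence $\beta$ is a martingale, and Lévy's characterization applies.

Put $z=\eta(t)/(1-t)$ and $t'=t/(1-t)$. If $\mu$ is the law of $\xi$, Bayes' formula gives
$$E(\xi\mid\eta(t))=\frac{\int y\,e^{z\cdot y-t'|y|^2/2}\mu(dy)}{\int e^{z\cdot y-t'|y|^2/2}\mu(dy)}=\frac{z+O(t'+|z|^2)}{1+O(t'+|z|^2)}$$
for small $z$ and $t'$. This proves the first bound. On $\{|\eta(t)|>c_0\}$ we have
$$|u(t)|\le2c_0^{-2}|\eta(t)|^2\big(E(|\xi|\mid\eta(t))+|\eta(t)|\big).$$
Since $\|\eta(t)\|_{16}\le Ct^{1/2}$, Hölder's inequality gives the second bound. ∎

Fix $l<N'$. For $1\le i\le I$, let $v_i\in\mathbb R^N$ be the vector of least Euclidean norm that is supported on $[l,l+2^i)$ and satisfies
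$$\sum_kw_kv_i(k)f(s_k)=w_lf(s_l)\quad\text{for every affine function } f. \tag{3.4}$$
Then $v_1$ is the coordinate vector $e_l$. On $[l,l+2^i)$ we have $v_i(k)=w_kq_i(s_k)$ with $q_i$ affine.

The $2^i$ points $(s_k-s_l)/2^i$ of this window lie in $[0,2]$ and are at least $2^{-i-1}$ apart. So the Gram matrix of $1$ and $(s-s_l)/2^i$, for the weights $2^{-i}w_k^2$, has a bounded inverse. It follows that $|q_i(s_k)|\le C2^{-i}$ on the window.

Put $v_{I+1}=0$, $\tau_i=|v_i|^2$ and $h_i=v_i-v_{i+1}$. By (3.4), $v_i-v_{i'}$ is orthogonal to $v_{i'}$ for $i<i'$. Hence $\langle v_i,v_{i'}\rangle=\tau_{\max(i,i')}$. Also $h_i\ne0$, because a nonzero affine function has at most one zero. Thus the $h_i$ are orthogonal and, with $|\cdot|_1$ denoting the $\ell^1$ norm,
$$\sum_ih_i=e_l,\qquad |h_i|^2=\tau_i-\tau_{i+1}>0,\qquad \tau_1=1,\qquad\tau_i\le C2^{-i},\qquad |h_i|_1\le C.$$

Suppose that $G^{l+1}$ consists of $\xi_0,\dots,\xi_l$ followed by an independent normal sequence. Condition on $\xi_0,\dots,\xi_{l-1}$ and define
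$$\eta(\tau_i)=\sum_kv_i(k)G_k^{l+1},\qquad 1\le i\le I+1.$$
Since $v_i(l)=\tau_i$, the vectors $\eta(\tau_i)-\tau_i\xi_l$ are independent of $\xi_l$. They are jointly normal with the covariances of a Brownian bridge at the times $\tau_i$.

On each interval $[\tau_{i+1},\tau_i]$, interpolate $\eta$ linearly and add a new independent Brownian bridge. Let $b_{li}$ be the supremum of the norm of that bridge. Now $\eta$ is as in Lemma 3.2. Put
$$\alpha_{li}=\frac1{\tau_i-\tau_{i+1}}\int_{\tau_{i+1}}^{\tau_i}u(t)\,dt,\qquad G_k^l=G_k^{l+1}-\sum_{i=1}^Ih_i(k)\alpha_{li}. \tag{3.5}$$

Then $\sum_kh_i(k)G_k^l=\beta(\tau_i)-\beta(\tau_{i+1})$. The component of $(G^{l+1}_k)_{k\ge l}$ orthogonal to all the $h_i$ is unchanged. It is standard normal and independent of $\eta$, because $e_l$ lies in the span of the $h_i$. Therefore $G^l$ consists of $\xi_0,\dots,\xi_{l-1}$ followed by an independent normal sequence.

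Start from $G^{N'}=G$ as in Lemma 3.1(i), apply (3.5) for $l=N'-1,\dots,0$, and set $\hat G=G^0$. This construction is measurable in $x$ and gives (ii). Moreover,
$$\|\alpha_{li}\|_4\,|h_i|_1\le C2^{-i}. \tag{3.6}$$
If $\tau_i\le c_0$, this follows from (3.3). Otherwise $i$ is bounded, so $|h_i|_1\le C|h_i|$. In that case we use that $|h_i|^2\alpha_{li}$ is the increment of $\eta-\beta$ over an interval of length $|h_i|^2$, and so has $L^4$ norm at most $C|h_i|$.

**STEP 3.** We prove (iii). Put
$$S_k^l=\sum_{m<k}w_mG_m^l,\qquad S=S^{N'},\qquad\Lambda=\log N.$$
Each $G^l$ is a martingale difference sequence with bounded conditional exponential moments. Bernstein's maximal inequality therefore gives
$$P\Big(\max_{m'\le m}|S^l_{k+m'}-S_k^l|>z\ \Big|\ G^l_0,\dots,G^l_{k-1}\Big)\le Ce^{-c\min(z^2/m,\,z)}. \tag{3.7}$$

Let $A$ be a large constant, and define $i_1$ by $A\Lambda\le2^{i_1}<2A\Lambda$. Once $A$ is fixed, we take $a_*$ so small that $i_1\le I$. Let $\omega_i(k)$ be the diameter of $\{S_m:|m-k|\le2^{i+3}\}$. Outside an event of probability $CN^{-4}$, the following hold for all values of the free indices, with constants independent of $A$:

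(a) $|S^l_{k+m}-S^l_k|\le C_1((m\Lambda)^{1/2}+\Lambda)$;

(b) $\gamma\sum_k|G_k^l|\le C$;

(c) $b_{li}^2\le C2^{-i}\Lambda$ and $\sum_i\sum_{l:|l-k|\le2^{i+3}}b_{li}^2\le C\Lambda$;

(d) $\sum_{i=i_1}^I2^{-i}\omega_i(k)^2\le C\Lambda$.

Statements (a), (b) and the first part of (c) follow from exponential tail bounds and a union bound. For the second part of (c), the $b_{li}$ are independent and $E\exp(c2^ib_{li}^2)\le C$. By Jensen's inequality, $E\exp(cb_{li}^2)\le C^{2^{-i}}$. So the double sum has an exponential moment at most $N^C$.

For (d), cut $[k-2^{I+3},k+2^{I+3}]$ at the points $k\pm2^{i+3}$, $i_1\le i<I$. For each of the resulting intervals $J$, let $o_J$ be the oscillation of $S$ on $J\cap[0,N]$, and put $\phi_J=\min(o_J^2/|J|,o_J)$. There are at most $2I$ intervals, so successive conditioning in (3.7) gives $E\exp(c\sum_J\phi_J)\le N^C$. Hence $\sum_J\phi_J\le C'\Lambda$ for all $k$, with the required probability.

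If $A>C'$, this forces $o_J<|J|$, and thus $o_J=(|J|\phi_J)^{1/2}$. Now $\omega_i(k)$ is at most the sum of the $o_J$ with $J\subset[k-2^{i+3},k+2^{i+3}]$. Young's convolution inequality yields $\sum_i2^{-i}\omega_i(k)^2\le C\sum_J\phi_J$, which is (d).

On the event (a)–(d) we show, by downward induction on $l$, that
$$\max_k|S_k^l-S_k|\le6C_1A^{1/2}\Lambda. \tag{3.8}$$
This is trivial for $l=N'$. Assume it for all indices larger than $l$. Fix $k$ and put $k'=\min(N',\max(l,k-2^{i_1}))$. The sequences $G^{k'}$ and $G$ agree before index $k'$, and they agree everywhere if $k'=N'$. So (a) gives
$$|S_k^{k'}-S_k|\le5C_1A^{1/2}\Lambda. \tag{3.9}$$

It remains to sum the effects of the replacements at the indices $m$ with $l\le m<k'$. With $h_i$ now belonging to the index $m$,
$$S_k^{m+1}-S_k^m=\sum_i\alpha_{mi}\sum_{n<k}w_nh_i(n).$$
The inner sum is bounded. For $i<I$, by (3.4), it vanishes when $k\ge m+2^{i+1}$. Since $m<k-2^{i_1}$ and $N<2^{I+3}$, only terms with $i\ge i_1$ and $0<k-m<2^{i+3}$ occur.

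For such a term, summation by parts bounds $|\eta(\tau_i)|$ and $|\eta(\tau_{i+1})|$ by $C2^{-i}$ times the oscillation of $S^{m+1}$ on $[m,m+2^{i+1}]\cap[0,N]$. Here we use that $q_i$ and $q_{i+1}$ are monotone and $O(2^{-i})$. By (a) and (c), it follows that $t+|\eta(t)|\le CA^{-1/2}\le c_0$ on $[\tau_{i+1},\tau_i]$ if $A$ is large. Thus the first bound in (3.3) applies.

By the induction hypothesis, the same oscillation is at most $\omega_i(k)+12C_1A^{1/2}\Lambda$. Hence
$$|\alpha_{mi}|\le C\big(2^{-i}+4^{-i}\omega_i(k)^2+4^{-i}A\Lambda^2+b_{mi}^2\big).$$
Sum over at most $2^{i+3}$ values of $m$, and then over $i_1\le i\le I$. By (c), (d) and $2^{i_1}\ge A\Lambda$, we obtain $|S_k^l-S_k^{k'}|\le C_2\Lambda$, with $C_2$ independent of $A$. Choose $A$ so that also $C_2\le C_1A^{1/2}$. Together with (3.9), this proves (3.8).

Now write $y=y(G)$, $\hat y=y(\hat G)$ and $E_k=S_k-S_k^0$. Then
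$$y_k-\hat y_k=\gamma\sum_{m<k}w_m\big[F(y_m)-F(\hat y_m)+(\sigma(y_m)-\sigma(\hat y_m))\hat G_m\big]+\gamma\sum_{m<k}\sigma(y_m)(E_{m+1}-E_m).$$
By (b), the sequence $\sigma(y_m)$ has bounded total variation. Summation by parts and (3.8) bound the last term by $C\gamma\Lambda$. Gronwall's lemma, with (b) again, proves (iii).

**STEP 4.** We prove (iv). Here we use (3.4) for nonconstant $f$.

Fix $l<N'$. Let $R\ge1$ be the least number such that, for both $\Gamma=G^l$ and $\Gamma=G^{l+1}$ and for all $m$,
$$\sum_{k=l}^{l+m-1}|\Gamma_k|\le Rm,\qquad\Big|\sum_{k=l}^{l+m-1}w_k\Gamma_k\Big|\le Rm^{2/3}. \tag{3.10}$$
Summing Chernoff's bound and (3.7) over $m$ gives $\|R\|_8\le C$.

Work on the event (b), and let $\Gamma$ be any convex combination of $G^l$ and $G^{l+1}$. It satisfies (3.10) and the bound in (b). For $y=y(\Gamma)$, put $J_k=\partial y_N/\partial y_k$. Then
$$J_k-J_{k+1}=\gamma w_kJ_{k+1}\big(DF(y_k)+D(\sigma\Gamma_k)(y_k)\big),\qquad \frac{\partial y_N}{\partial\Gamma_k}=\gamma w_kT_k,\qquad T_k=J_{k+1}\sigma(y_k).$$
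By (b), the $J_k$ are bounded. Hence $|y_k-y_l|+|J_k-J_l|\le C\gamma mR$ for $l\le k\le l+m$.

Put $\kappa_m=R^2(\gamma m^{2/3}+\gamma^2m^2)$. In the recursions for $y$ and $J$, freeze the coefficients at index $l$ and apply (3.10). This gives
$$y_k=y_l+\gamma(s_k-s_l)F(y_l)+O(\kappa_m),\qquad J_k=J_l-\gamma(s_k-s_l)J_lDF(y_l)+O(\kappa_m).$$
For $l\le k<l+m$, (3.10) also gives $|\Gamma_k|\le4Rm^{2/3}$, so $J_{k+1}=J_k+O(\kappa_m)$. Expanding $\sigma$ at $y_l$, we conclude that on $[l,l+m)$ the matrix $T_k$ is an affine function of $s_k$, up to an error $O(\kappa_m)$.

For $i<I$, take $m=2^{i+1}$. By (3.4) the affine part cancels, and
$$\Big|\sum_kw_kh_i(k)T_k\Big|\le C|h_i|_1R^2(\gamma2^{2i/3}+\gamma^24^i).$$
This also holds for $i=I$, because $T_k$ is bounded and $\gamma2^I\ge c$. Integrate along the segment from $G^{l+1}$ to $G^l$, and use (3.6) and Hölder's inequality:
$$\big\|(y_N(G^{l+1})-y_N(G^l))\mathbf 1_{(b)}\big\|_2\le C\gamma\sum_{i\le I}2^{-i}(\gamma2^{2i/3}+\gamma^24^i)\le C\gamma^2.$$
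The sum over $l$ is at most $C\gamma$.

Finally, $y_N(G)-x$ and $y_N(\hat G)-x$ have bounded fourth moments, and (b) fails with probability at most $C\gamma^4$. The complement of (b) therefore contributes at most $C\gamma$ to the $L^2$ norm. This proves Lemma 3.1.

**STEP 5.** We join the blocks and construct $\tilde Z$.

Let $X_{n_0}$ and $\tilde Z(n_0)$ be given. Independently, take a Brownian motion $W$ and independent uniform variables $U_0,U_1,\dots$. Put $\Delta W_k=W(k+1)-W(k)$. Let $\mathcal G_s$ be generated by the initial data, all the $U_j$, and the increments of $W$ on $[n_0,s]$.

We construct by induction the Robbins–Monro process $(X_n)_{n\le n_j}$ and a normal sequence $g^j$, indexed by $B_j$ and independent of $(X_n)_{n\le n_j}$. Both will be $\mathcal G_{n_{j+1}}$-measurable and will not involve $U_j,U_{j+1},\dots$. For $j=0$, take $g^0=\Delta W$ on $B_0$.

At stage $j$, let $\hat G^j$ be $g^j$ followed by $\Delta W$ on $B_{j+1}$. This is a normal sequence independent of $(X_n)_{n\le n_j}$. Use $U_j$ to draw $G^j$ from the conditional law of $G$ given $\hat G=\hat G^j$ in Lemma 3.1, with $x=X_{n_j}$. Given $(X_n)_{n\le n_j}$, the pair $(G^j,\hat G^j)$ then has the law in that lemma. We use the first part of $G^j$ to continue $X$, and call the second part $g^{j+1}$. This completes the induction.

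Let $y^j=y(G^j)$ and $\hat y^j=y(\hat G^j)$, both started from $X_{n_j}$. Put
$$D_j=\max_k|y_k^j-\hat y_k^j|,\qquad d_j=y^j_{n_{j+2}}-\hat y^j_{n_{j+2}},\qquad D_{-1}=0,\quad d_{-1}=0.$$
On $[n_j,n_{j+1}]$ we have $X=y^j$ and, for $j\ge1$, $\hat y^j=y^{j-1}$. On this interval define $z^j=\hat y^{j-1}$ for $j\ge1$, and $z^0=\hat y^0$. Then $z^j$ is adapted to $(\mathcal G_k)$ and solves (3.1) with $G=\Delta W$. Moreover,
$$|X_k-z_k^j|\le D_j+D_{j-1},\qquad z^{j+1}_{n_{j+1}}-z^j_{n_{j+1}}=d_{j-1}. \tag{3.11}$$

We steer the diffusion towards these adapted paths. Put $\delta_k^j=\tilde Z(k)-z_k^j$, and let $\lambda$ be a large constant. For $k\in B_j$ and $s\in[k,k+1]$, define $\tilde Z$ by
$$d\tilde Z(s)=a(s)\big[(F(\tilde Z(s))-\lambda\delta_k^j)\,ds+\sigma(\tilde Z(s))\,dW(s)\big]. \tag{3.12}$$
We require $\lambda a_*\le\frac12$. Dropping the index $j$, we have
$$\delta_{k+1}=\Big(1-\lambda\int_k^{k+1}a\Big)\delta_k+a_k\big[F(\tilde Z(k))-F(z_k)\big]+a_k\big[\sigma(\tilde Z(k))-\sigma(z_k)\big]\Delta W_k+\rho_k,$$
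where $\rho_k$ is the error made by freezing $aF(\tilde Z)$ and $a\sigma(\tilde Z)$ at time $k$.

On $[k,k+1]$ we have $|a(s)-a_k|\le C\gamma^2$. Given $\mathcal G_k$, the $L^4$ norm of $\tilde Z(s)-\tilde Z(k)$ is at most $C\gamma(1+\lambda|\delta_k|)$. The conditional $L^4$ norm of $\rho_k$ is therefore at most $C\gamma^2(1+\lambda|\delta_k|)\le C\gamma(\gamma+|\delta_k|)$. It follows that
$$|\delta_{k+1}|\le(1-\lambda\gamma/2)|\delta_k|+\gamma\zeta_k(|\delta_k|+\gamma), \tag{3.13}$$
where $\zeta_k\ge0$ is $\mathcal G_{k+1}$-measurable and $E(\zeta_k^4\mid\mathcal G_k)\le C$, with $C$ independent of $\lambda$.

Taking $L^2$ norms gives $\|\delta_{k+1}\|_2\le(1-\lambda\gamma/2+C\gamma)\|\delta_k\|_2+C\gamma^2$. For large $\lambda$, (3.2), (3.11) and Lemma 3.1(iv) now imply
$$\|\delta^{j+1}_{n_{j+1}}\|_2\le\tfrac14\|\delta^j_{n_j}\|_2+C\gamma_j.$$
Since $\gamma_j\le2\gamma_{j+1}$, we obtain, for all $j$ and $k\in B_j$,
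$$\|\delta_k^j\|_2\le Ca_k\big(1+\|\delta^0_{n_0}\|_2/\gamma_0\big). \tag{3.14}$$

For a pathwise bound, put $r_j=\gamma_j\log(1/\gamma_j)$. Call block $j$ *good* if $D_j+D_{j-1}\le Cr_j$, if $\gamma_j\sum_{k\in B_j}\zeta_k\le C$, and if $|\int_k^sa\sigma(\tilde Z)\,dW|\le r_j$ for all $k\in B_j$ and $s\in[k,k+1]$. With suitable constants, each requirement fails with probability at most $C\gamma_j^2$. This follows, in turn, from Lemma 3.1(iii), from Burkholder's inequality for the fourth moment of $\sum(\zeta_k-E(\zeta_k\mid\mathcal G_k))$, and from the exponential martingale inequality.

On a good block, (3.13) gives $|\delta_k|\le Ce^{-\lambda\gamma(k-n_j)/2}|\delta_{n_j}|+C\gamma$, with $C$ independent of $\lambda$. We fix $\lambda$ large enough, and then $a_*$. By (3.11) and (3.12), on a good block,
$$|\delta^{j+1}_{n_{j+1}}|\le\tfrac14|\delta^j_{n_j}|+Cr_j,\qquad\sup_{n_j\le s<n_{j+1}}|X_{[s]}-\tilde Z(s)|\le C(|\delta^j_{n_j}|+r_j). \tag{3.15}$$
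As $r_j\le2r_{j+1}$, the ratio $Q_j=|\delta^j_{n_j}|/r_j$ satisfies $Q_{j+1}\le Q_j/2+C$ whenever block $j$ is good.

**STEP 6.** By (3.12), $\tilde Z$ solves (1.2) with $W$ replaced by $W+\int\vartheta$, where
$$\vartheta(s)=-\lambda\sigma(\tilde Z(s))^{-1}\delta^j_{[s]}\quad\text{for }[s]\in B_j.$$
For an adapted $\vartheta$, the relative entropy of the law of $W+\int\vartheta$ with respect to Wiener measure is at most $\frac12E\int|\vartheta|^2$ (Föllmer (1985); see Lehec (2013)). The coefficients of (1.2) are Lipschitz, so its solution is a measurable function of the starting point and the driving path. Such a function cannot increase relative entropy. Writing $\mathrm{Ent}_T$ for the relative entropy of the law of $\tilde Z$ with respect to that of $Z$ up to time $T\le\infty$, we get from (3.14)
$$\mathrm{Ent}_T\le C\big(1+\|\delta^0_{n_0}\|_2/\gamma_0\big)^2\sum_{n_0\le k\le T}a_k^2. \tag{3.16}$$

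To prove Theorem 1, replace $a(s)$ by $a(\min(s,T))$. The assertion is trivial unless $V_T$ is smaller than a constant of our choice, and then Condition 4 gives $a\le a_*$ everywhere. Take $n_0=1$ and $\tilde Z(1)=X_1$.

Outside an event of probability $CV_T$, all blocks with $n_j\le T$ are good. Then (3.15) gives $|X_{[s]}-\tilde Z(s)|\le Cr(s)$ for all $s<T$. By (3.16) and Pinsker's inequality, the laws of $\tilde Z$ and $Z$ on $[1,T)$ are within $CV_T^{1/2}$ in total variation. We can therefore define $Z$ on an extension of the space so that it equals $\tilde Z$ on $[1,T)$ outside an event of that probability. This proves Theorem 1.

To prove Theorem 2, choose $n_0$ with $a\le a_*$ on $[n_0,\infty)$. Up to time $n_0$, let $X$ and $\tilde Z$ be independent solutions of (1.1) and (1.2), and then apply Step 5. As $\|\delta_{n_0}^0\|_2<\infty$, (3.16) gives $\mathrm{Ent}_\infty<\infty$, which implies (i). By the Borel–Cantelli lemma, almost surely all but finitely many blocks are good. Hence $\limsup Q_j\le C$, and (3.15) gives (ii). ∎

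## 4. Proof of Theorem 3

**Part (i).** We use the argument of Bártfai (1966). Cut the time axis, from a late time on, into consecutive windows $[n,n+m]$ with $m=\lceil\frac1{34}\log(1/a_n)\rceil$. By Condition 4, $a/a_n\to1$ uniformly on these windows. So $X$ moves by at most $2ma_n$ over a late window.

The increments of $Z$ over the windows are independent. Each exceeds $4ma_n$ with probability at least $e^{-17m}\ge ma_n$ when $n$ is large. Condition 4 implies $\sum a_n=\infty$, so this happens infinitely often, almost surely. The same then holds for $\tilde Z$. At one end of each such window, $|X-\tilde Z|\ge ma_n$.

**Part (ii).** Identify $\mathbb R^2$ with $\mathbb C$. Let $F=-M$ be smooth and compactly supported, and equal on $|z|\le2$ to the Stuart–Landau field
$$F(z)=(1+2i)z-(1+i)|z|^2z.$$
Let $Y_n-M(X_n)$ be uniform on $\{\pm\epsilon,\pm i\epsilon\}$ for a small $\epsilon>0$, and start at $1$. The radial component of $F$ is $|z|(1-|z|^2)$. So, if $\bar a$ is small compared with $\epsilon$, then $X$ never leaves the annulus $||z|-1|\le\epsilon$.

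Let $\Theta=\operatorname{Im}\log z-\operatorname{Re}\log z$, continued along the paths. This function is harmonic, and $F\cdot\nabla\Theta=1$. On the annulus, $F(z)/z=i+O(\epsilon)$. Expanding $\log(X_{n+1}/X_n)$ to second order gives
$$\Theta(X_{n+1})-\Theta(X_n)\le a_n-a_n^2/4+\nu_n,$$
where the $\nu_n$ are martingale differences of size $O(a_n)$. By Itô's formula, as long as $\frac12\le|Z|\le\frac32$, the process $\Theta(Z(s))-\int_1^sa$ is a martingale with quadratic variation $O(\int_1^sa^2)$.

Since $a$ is monotone, $\sum_{n<T}a_n-\int_1^Ta$ is bounded. While $|X_{[s]}-Z(s)|\le\frac14$, the difference $\Theta(X_{[s]})-\Theta(Z(s))$ changes only by a bounded amount. If this lasts until time $T$, then one of the two martingales, stopped if $Z$ leaves $\{\frac12\le|z|\le\frac32\}$, has absolute value at least $V_T/8-C$. Both have variance $O(V_T)$, and Chebyshev's inequality gives the first assertion.

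Now let $V_\infty=\infty$. The strong law for martingales gives
$$\limsup_{n\to\infty}V_n^{-1}\Big(\Theta(X_n)-\int_1^na\Big)\le-\tfrac14\quad\text{almost surely}.$$
The corresponding limit for $Z$ is $0$, almost surely on the event that $\frac12\le|Z(s)|\le\frac32$ eventually. This property passes to $\tilde Z$, and the second assertion follows.

**Part (iii).** Divide the positive $y$-axis into consecutive cycles $j=2,3,\dots$, and choose a smooth function $b$ with bounded derivatives and $|b|\le1$ as follows. Cycle $j$ consists of a contracting stretch of length $3\log j$ on which $b=-1$, a transition of length $1$, an expanding stretch of length $L_j=(\log j)^{1/2}$ on which $b=1$, and another transition of length $1$.

Let $\psi$ be smooth, odd and nondecreasing, with $\psi(x)=x$ on $[-1,1]$ and $\psi$ constant on $[2,\infty)$. Define $X_n=(x_n,y_n)$ by
$$x_{n+1}=x_n+a_n\big(b(y_n)\psi(x_n)+\xi_n\big),\qquad y_{n+1}=y_n+a_n(1+\bar\xi_n).$$
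Here all $\xi_n,\bar\xi_n$ are independent copies of a centred variable $\xi$ with $|\xi|\le\frac12$ and $E\xi^3<0$. The process $X'$ is defined with $-\xi_n$ in place of $\xi_n$. It has the same $M$ and $\Sigma$.

Since $y_n\asymp n^{1-p}$, during cycle $j$ we have $a_n\asymp\gamma_j:=(j\log j)^{-p/(1-p)}$. As $p\le\frac12$, we have $\sum\gamma_j=\infty$ and $j^{-2}=o(\gamma_j)$. The sum of the $a_n^2$ over cycle $j$ is $O(\gamma_j\log j)$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely the sums of the $a_n$ within late cycles differ from the corresponding increments of $y$ by at most $1$. We condition on such a path $(y_n)$.

Let $l_j$ be the time at which $y$ passes the first third of the contracting stretch, and $m_j$ the time at which it passes the end of the expanding stretch. In a late contracting stretch, $[-1,1]$ is invariant for $x$, and outside this interval $|x_n|$ decreases by at least $a_n/2$ per step. Over the rest of the cycle, $|x_n|$ grows by $O(L_j)$. Hence $|x_{l_j}|\le1$ for all large $j$.

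From time $l_j$, consider the recursion with $\psi(x)$ replaced by $x$. It stays in $[-1,1]$ until the contracting stretch ends. From then until $m_j$, its initial value contributes $O(j^{-2}e^{L_j})$, and the coefficients of the $\xi_k$ have sum of squares $O(\gamma_je^{2L_j})$. By Azuma's inequality and the Borel–Cantelli lemma, for all large $j$ it stays in $[-1,1]$ up to $m_j$, and so agrees with $x$. Therefore
$$U_j:=e^{-L_j}\gamma_j^{-1/2}x_{m_j}=\sum_{l_j\le k<m_j}c_k\xi_k+o(\gamma_j^{1/2}),\qquad c_k\asymp\gamma_j^{1/2}e^{-|y_k-y_j^*|},$$
where $y_j^*$ is the beginning of the expanding stretch.

We have $\sum c_k^2\asymp1$, $\sum c_k^3\asymp\gamma_j^{1/2}$ and $\sum c_k^4\asymp\gamma_j$. Expanding the logarithm of the characteristic function gives $E\sin(\sum c_k\xi_k)\ge c\gamma_j^{1/2}$ for large $j$. These sums are independent for different $j$. Kolmogorov's strong law now yields
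$$\liminf_{J\to\infty}\frac{\sum_{j\le J}\gamma_j^{1/2}\sin U_j}{\sum_{j\le J}\gamma_j}>0\quad\text{almost surely}. \tag{4.1}$$
By symmetry, the same ratio formed from $X'$ has a negative upper limit almost surely.

Suppose that $X_n-X_n'=O(r(n))$. Both second coordinates increase by at least $a_n/2$ per step, so the passage times satisfy $|m_j-m_j'|=O(\log j)$. Thus $x_{m_j}-x'_{m_j'}=O(\gamma_j\log j)$, and $U_j-U_j'=o(\gamma_j^{1/2})$. The two ratios then differ by $o(1)$. By (4.1) and its counterpart for $X'$, this has probability zero. ∎
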